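# The Price of Accuracy: Tight Bounds for Seeding Recommender Systems in a Latent Factor Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RECMAX asks for $k$ "seed" users whose endorsement of a new item causes a recommender system to recommend it to as many of its $n$ users as possible. Goyal and Lakshmanan proved it inapproximable for two neighborhood formulas and expected the same of recommenders in general. We show that accuracy alone forces hardness, however the recommender works.

In a bounded latent factor model, suppose that for every seed set a recommender's mean squared error exceeds the Bayes optimum by at most $\xi$. Then RECMAX is NP-hard to approximate within $c/\xi$, where $c>0$ is an absolute constant and $\xi\le c$. Some recommender with this error admits the ratio $4/\xi$.

If instead every prediction is within a fixed distance of less than one star of the Bayes prediction, on a five-star scale, we obtain an $n^{1-\epsilon}$ hardness gap under randomized reductions. This gap survives an unlimited budget, and one star is the exact limit for such a result.

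Without assuming accuracy, we prove $n^{1-\epsilon}$ NP-hardness for regularized matrix factorization of rank at most $n^\epsilon$, retrained to optimality after seeding. We prove the same for every efficient, symmetric, smooth recommender with a non-negligible first-order response to a simple test log.

**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications – *Data Mining*

**General Terms:** Algorithms, Theory.

**Keywords:** Seed Selection, Recommender Systems, Matrix Factorization, Hardness of Approximation.

## 1. INTRODUCTION

A recommender system (RS) learns about a new product from the first few people who rate it. A seller who decides who those people are therefore has some control over who will see the product. Goyal and Lakshmanan [11] turned this observation into an optimization problem, RECMAX: choose $k$ seed users so that, if they endorse the product, it is recommended to as many other users as possible.

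They showed that RECMAX is NP-hard to approximate within $n^{1-\epsilon}$ for one user-based and one item-based formula. They also identified the main obstacle to a general theory, which is the sheer variety of recommenders. They expected hardness to persist for matrix factorization, for hybrids and for known recommenders generally, and left this open.

Treating the algorithms one at a time cannot settle such a question, and some recommenders really are easy to seed. If the system just displays the average rating, it hardly matters who the seeds are. So we ask which *property* of a recommender makes seeding hard.

Our main answer is accuracy. We fix a simple latent factor model of users and treat the recommender as an arbitrary function. We assume only that, whichever users are seeded, its predictions are close to the best possible ones in that model. The ratio that efficient seeding can guarantee then deteriorates at least in inverse proportion to the recommender's excess error. Our contributions are as follows.

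- **Seeding saturates (§4).** In dimension $d$, $O((d/\gamma)\log(2/\gamma))$ seeds can bring the Bayes prediction of every other user to within $\gamma$ of, or above, its value under any given seed set. This yields an algorithm, exponential only in $d$, for every recommender uniformly close to the Bayes predictions. The algorithm needs slack in the users' thresholds and counts the seeds as reached.

- **A tight trade-off between accuracy and approximability (§5).** If the excess mean squared error is at most $\xi\le c$ for every seed set, there is no $c/\xi$-approximation unless P = NP. The bound is optimal up to the constant.

- **A sharp tolerance for unlimited budgets (§5).** If every prediction is within a fixed distance of less than one star of the Bayes prediction, an $n^{1-\epsilon}$ gap is NP-hard under randomized reductions, even if any number of seeds may be used. At exactly one star this is false.

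- **Hardness without accuracy (§6).** We prove an $n^{1-\epsilon}$ NP-hardness gap for regularized matrix factorization of rank at most $n^\epsilon$, retrained to optimality. This confirms the expectation of [11] for that method. We prove the same gap for efficient recommenders that are symmetric, smooth and responsive, in a sense made precise there.

All our hard instances have budget $k\le n^\epsilon$. The reductions of [11] seed the complement of an independent set, so their budgets are comparable to the number of users.

We discuss earlier work in §2, set up the model in §3, and close with open questions in §7.

## 2. RELATED WORK

**Recommender Systems:** The closest work is [11]. We know of no earlier hardness theorem for RECMAX that applies to a class of recommenders defined by accuracy or symmetry.

Anava et al. [2] choose raters for a new item, and Biswas et al. [4] choose items for a new user, both in latent factor models. Their goal is to minimize estimation error, and [4] proves that goal hard. Poisoning attacks [9, 17] promote items under matrix factorization by inventing users, whereas RECMAX may only select existing ones. Pennock et al. [21] study collaborative filtering axiomatically, with the aim of characterizing prediction rules.

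**Influence and Data Selection:** Kempe et al. [14] obtain constant-factor seeding algorithms in social networks from submodularity, which the hit score of RECMAX lacks. Moitra and Rohatgi [20] give algorithms and lower bounds for changing a least-squares coefficient by discarding samples. Dasgupta et al. [8] teach a black-box learner by observing its mistakes. Our algorithm in §4 is in that spirit, but it may use only positive examples. Its analysis is the volume argument for universal portfolios [5, 7].

**Hardness of Approximation:** We reduce from gap theorems of Petrank [22], Chan [6] and Zuckerman [25]. Our helper problem is a form of share-of-choice product design, which is known to be NP-hard [1, 15]. Feige and Reichman [10] prove an $n^{1-\epsilon}$ gap for the related problem of satisfying linear equations. We need such a gap together with a large margin, and we obtain it from biased rounding, as in Hast [12], and sampled products, as in Berman and Schnitger [3].

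Sontag and Roy [24] relate set packing to latent assignments in topic models, and Lemma 2 uses a similar representation. The symmetry step in Theorem 5 is the standard description of permutation-invariant linear maps [19]. The aim of proving hardness for a whole class at once follows Lewis and Yannakakis [16].

## 3. BACKGROUND AND PROBLEM STUDIED

Let $V$ be a set of $n$ users and let $\rho$ be a new item. We write $\hat R(v,S)$ for the rating of $\rho$ that the RS predicts for $v$ after the users in $S$ have endorsed it with rating $+1$. User $v$ receives the recommendation if this exceeds her threshold $\theta_v$. The *hit score* is

$$f(S)=\bigl|\{v\in V\setminus S:\ \hat R(v,S)>\theta_v\}\bigr|. \tag{1}$$

For a randomized RS, $f(S)$ is the expectation of this count.

**The model.** In §4 and §5 we use a bounded, like/dislike version of Bayesian matrix factorization [23]. A *population* gives each user $u$ a rational *taste* $p_u\in\mathbb R^d$ with $\|p_u\|_1\le1$. An item is a vector $q$ drawn uniformly from the cube $C=[-1,1]^d$. Given $q$, users rate it independently. User $u$ gives $+1$ with probability $(1+\langle p_u,q\rangle)/2$, and $-1$ otherwise.

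Conditioned on all of $S$ endorsing the item, its mean is

$$\bar q(S)=\frac{1}{\Lambda(S)}\,\mathbb E_q\Bigl[q\prod_{u\in S}(1+\langle p_u,q\rangle)\Bigr],\qquad \Lambda(S)=\mathbb E_q\prod_{u\in S}(1+\langle p_u,q\rangle). \tag{2}$$

Note that $\Lambda(S)>0$ and $\bar q(S)\in C$. For $v\notin S$, the prediction with least mean squared error is the *Bayes prediction*

$$B(v,S)=\langle p_v,\bar q(S)\rangle. \tag{3}$$

**Accuracy.** A *recommender* is any rule, possibly randomized, that produces predictions in $[-1,1]$ from a population and a seed set. This includes any system trained on a log of past items drawn from the population, since drawing the log can be regarded as part of its randomness. We use two measures of quality.

A recommender has *excess error* at most $\xi=\xi(n)$ if, for every population of $n$ users and every $S$,

$$\frac1n\sum_{v\notin S}\mathbb E\bigl(\hat R(v,S)-B(v,S)\bigr)^2\le\xi. \tag{4}$$

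Each summand is the recommender's mean squared error on $v$'s rating minus the least possible error, both conditioned on the endorsements.

A recommender is *$\eta$-close* if $|\hat R(v,S)-B(v,S)|\le\eta$ always holds. When $[-1,1]$ is mapped onto a scale of one to five stars, $\eta=1/2$ is one star.

These requirements do not hide an intractable computation. The posterior density in (2) is log-concave. Hence sampling [18] estimates $\bar q(S)$ to any inverse-polynomial precision in polynomial time, with exponentially small failure probability.

**Problem Studied.** As in [11], the thresholds are part of the input.

PROBLEM 1 (RECMAX). *Fix a recommender. Given its data, the thresholds $\theta_v$ and a budget $k$, find a set $S$ of $k$ users that maximizes $f(S)$.*

The data is a population in §4 and §5, and a rating log in §6. We write OPT for the maximum. An *$r$-approximation* always returns a set with $f(S)\ge \mathrm{OPT}/r$.

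## 4. HOW FAR CAN SEEDING GO?

By (3), every seed set makes the new item look like some point of $C$. We first prove a converse: a few seeds can make it look nearly as good as any chosen point of $C$, to all other users at once.

LEMMA 1. *Let $x\in C$ and $\gamma\in(0,1]$. Starting from $S=\emptyset$, repeatedly add any user $v\notin S$ with $B(v,S)<\langle p_v,x\rangle-\gamma$. At most $T=(4d/\gamma)\ln(4/\gamma)$ users are added.*

PROOF. When $v$ is added, (2) and (3) give

$$0<\frac{\Lambda(S\cup\{v\})}{\Lambda(S)}=1+B(v,S)<1+\langle p_v,x\rangle-\gamma\le(1-\gamma/2)(1+\langle p_v,x\rangle).$$

So after $t$ additions, $\Lambda(S)\le(1-\gamma/2)^t\prod_{u\in S}(1+\langle p_u,x\rangle)$, and the product is positive.

Put $s=\gamma/4$. The points $q=(1-s)x+sy$ with $y\in C$ fill a fraction $s^d$ of the cube. Since $1+\langle p_u,y\rangle\ge0$, each such point satisfies $1+\langle p_u,q\rangle\ge(1-s)(1+\langle p_u,x\rangle)$. Hence

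$$\Lambda(S)\ge s^d(1-s)^t\prod_{u\in S}(1+\langle p_u,x\rangle).$$

As $1-\gamma/2\le(1-s)^2$, the two bounds give $s^d\le(1-s)^t\le e^{-st}$. Thus $t\le T$. □

THEOREM 1. *Consider a deterministic $\eta$-close recommender, and let $\gamma\in(0,1]$. With $O(\lceil1/\gamma\rceil^d\,nd+nT)$ arithmetic operations and $O(nT)$ queries to the recommender, one can find a set $S$ of at most $T$ seeds with the following property. The number of users who are in $S$ or satisfy $\hat R(v,S)>\theta_v-2\gamma-2\eta$ is at least $f(S^*)$, for every seed set $S^*$ of any size.*

PROOF. Take a grid of $\lceil1/\gamma\rceil^d$ points that comes within $\ell_\infty$ distance $\gamma$ of every point of $C$. Choose the grid point $x$ that maximizes the number of users with $\langle p_v,x\rangle>\theta_v-\gamma-\eta$. This number is at least $f(S^*)$, as the grid point nearest to $\bar q(S^*)$ shows.

Now add seeds one at a time, as long as some non-seed $v$ has $\hat R(v,S)<\langle p_v,x\rangle-\gamma-\eta$. Each such $v$ satisfies the condition of Lemma 1, so at most $T$ are added. At the end, every non-seed counted for $x$ has $\hat R(v,S)>\theta_v-2\gamma-2\eta$. □

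In this model, then, the useful budget is governed by the dimension and not by the number of users. This is consistent with the plateaus observed experimentally in [11]. The expensive step is the search for $x$.

## 5. COMPLEXITY OF RECMAX

We isolate two sources of hardness. Seeds with overlapping tastes waste a limited budget, and even with an unlimited budget it is hard to find a point of $C$ worth imitating. Each gives a constant gap in the Bayes predictions, which an accurate recommender must reproduce.

For the first, let $k\ge4$ and $d=3k$. A *triple user* has taste $1/3$ on three coordinates and $0$ elsewhere. A *crowd user* has taste $1/d$ on every coordinate. The Bayes prediction for a crowd user is $\Phi(S)=\frac1d\sum_i\bar q_i(S)$.

LEMMA 2. *Let $S$ consist of $k$ triple or crowd users. Let $\nu$ be the size of any inclusion-maximal set of triple users in $S$ whose triples are pairwise disjoint. Then*

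$$\Phi(S)\le\frac19-\frac{k-\nu}{1296\,k},$$

*and $\Phi(S)=1/9$ if $\nu=k$.*

PROOF. Every taste is a probability vector, so $1+\langle p_u,q\rangle=\sum_i p_{ui}(1+q_i)$. Expanding the product in (2) writes the posterior as a mixture indexed by maps $g:S\to[d]$. With $j_i=|g^{-1}(i)|$, the probability of $g$ is proportional to

$$\prod_{u\in S}p_{u,g(u)}\prod_{i}w(j_i),\qquad w(j)=\mathbb E(1+q_1)^j=\frac{2^j}{j+1}.$$

Given $g$, coordinate $q_i$ has density proportional to $(1+q_i)^{j_i}$. Its mean is therefore $w(j_i+1)/w(j_i)-1=j_i/(j_i+2)$.

Say that $u$ *collides* if $j_{g(u)}\ge2$, and let $Y$ be the number of colliding seeds. Then

$$d\,\Phi(S)=\mathbb E\sum_i\frac{j_i}{j_i+2}=\mathbb E\sum_{u\in S}\frac1{j_{g(u)}+2}\le\frac k3-\frac{\mathbb EY}{12}. \tag{5}$$

If $\nu=k$, no seed can collide, every term equals $1/3$, and $\Phi(S)=1/9$.

It remains to prove $\mathbb EY\ge(k-\nu)/36$, for which we may assume $\mathbb EY\le k/4$. The ratios $w(j+1)/w(j)$ lie in $[1,2]$. Hence, conditioned on any values of $g$ at the other seeds,

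$$\Pr[g(u)=i]\ge p_{ui}/2. \tag{6}$$

Consider one of the $k-\nu$ seeds $u$ outside the maximal disjoint set.

- If $u$ is a triple user, her triple shares a coordinate $i$ with that of another seed $u'$. Applying (6) twice gives $\Pr[g(u)=g(u')=i]\ge1/36$.
- If $u$ is a crowd user, the other seeds occupy at least $k-Y-1$ coordinates. By (6), she collides with probability at least $(k-\mathbb EY-1)/(2d)\ge1/12$.

Summing over these seeds gives the bound on $\mathbb EY$, and (5) completes the proof. □

The second source of hardness is the following helper problem.

PROBLEM 2 (MOST POPULAR ITEM). *Given tastes $p_1,\dots,p_N$ and a level $\gamma$, find $x\in C$ that maximizes the number of $v$ with $\langle p_v,x\rangle\ge\gamma$.*

LEMMA 3. *Fix $\gamma,\epsilon\in(0,1)$. For $N$ tastes in dimension $d\le N^\epsilon$, it is NP-hard under randomized reductions to distinguish the following cases.*

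- *Yes: some $x\in C$ has $\langle p_v,x\rangle=1$ for at least $N^{1-\epsilon}$ users.*
- *No: every $x\in C$ has $\langle p_v,x\rangle\ge\gamma$ for at most $N^\epsilon$ users.*

PROOF. We use Chan's theorem for the Hadamard predicate [6]. For each $r\ge3$ with $r+1$ a power of two, this predicate has $r$ Boolean inputs and $r+1$ accepting patterns. An instance is a distribution over constraints, each applying the predicate to literals of $r$ distinct variables. For every fixed $\zeta>0$, it is NP-hard to distinguish instances of value at least $1-\zeta$ from instances of value at most $(r+1)2^{-r}+\zeta$. We take $\zeta=(r+1)2^{-r}\le1/2$.

Let $d$ be the number of variables, which we may assume is large. Draw a constraint and a uniformly random accepting pattern. Record the variable values that they require as a vector $a\in\{-1,0,1\}^d$ with $r$ nonzero entries. In the Yes case, some $y\in\{\pm1\}^d$ has $\Pr_a[\langle a,y\rangle=r]\ge1/(4r)$. In the No case, every $y$ has $\Pr_a[\langle a,y\rangle=r]\le2\cdot2^{-r}$.

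We turn the No case into a moment bound. Fix $x\in C$, put $h=\gamma/4$, and draw independent signs $y_i$ with means $hx_i$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\Pr_y[\langle a,y\rangle=r]=2^{-r}\prod_{i:\,a_i\ne0}(1+ha_ix_i)\ge2^{-r}e^{h\langle a,x\rangle-h^2r}.$$

Averaging over $a$ gives

$$\mathbb E_a\,e^{h\langle a,x\rangle}\le2e^{h^2r}\qquad\text{for every }x\in C. \tag{7}$$

Put $s=2e^{-\gamma^2r/16}$, and fix $r$ so large that $s^{\epsilon/2}\le1/(4r)$. Let $N=d^{\lceil2/\epsilon\rceil}$ and $D=\lceil\ln N/\ln(1/s)\rceil$. Generate $N$ independent tastes of the form

$$p=\frac{a^{(1)}+\dots+a^{(D)}}{rD},$$

where the $a^{(l)}$ are independent copies of $a$. Each has $\|p\|_1\le1$.

In the Yes case, $\langle p,y\rangle=1$ with probability at least $(4r)^{-D}\ge s^{D\epsilon/2}\ge(s/N)^{\epsilon/2}$. By a Chernoff bound, this holds for at least $N^{1-\epsilon}$ tastes with probability $1-o(1)$.

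In the No case, (7) and Markov's inequality give, for each fixed $x$,

$$\Pr[\langle p,x\rangle\ge\gamma/2]\le\bigl(2e^{h^2r-h\gamma r/2}\bigr)^D=s^D\le1/N.$$

Let $t=\lfloor N^\epsilon\rfloor\ge d^2$. The probability that $t$ tastes reach $\gamma/2$ at $x$ is at most $\binom NtN^{-t}\le1/t!$. Take a grid of $\lceil2/\gamma\rceil^d$ points that comes within $\ell_\infty$ distance $\gamma/2$ of every point of $C$. By a union bound, with probability $1-o(1)$ fewer than $t$ tastes reach $\gamma/2$ at each grid point. Any taste that reaches $\gamma$ at a point of $C$ reaches $\gamma/2$ at the nearest grid point, which proves the No case. □

We can now prove the two main theorems.

THEOREM 2. *There is an absolute constant $c>0$ with the following property. Consider any recommender with excess error at most $\xi(n)$, where $0<\xi(n)\le c$, and fix $\epsilon\in(0,1)$. Unless P = NP,* RECMAX *for this recommender has no deterministic polynomial-time $c/\xi(n)$-approximation, even when $d,k\le n^\epsilon$. For the Bayes recommender itself, no finite ratio is achievable.*

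PROOF. Petrank [22] proved the following for some constant $\delta>0$. Given $m\ge k$ triples on $3k$ points, it is NP-hard to distinguish whether $k$ of them are pairwise disjoint (Yes), or every pairwise disjoint subfamily has at most $(1-\delta)k$ members (No).

Put $\mu=\delta/2592$, $c=\mu^2/8$ and $n=(4m)^{\lceil1/\epsilon\rceil}$. Create one triple user per triple, with threshold $1$, so that she is never a hit. The other $n-m\ge n/2$ users are crowd users with threshold $\theta=1/9-\mu$.

By (4) and Markov's inequality, for every $S$ the expected number of non-seeds with $|\hat R(v,S)-B(v,S)|\ge\mu$ is at most $\xi n/\mu^2$.

In the Yes case, seeding $k$ disjoint triples gives $\Phi(S)=\theta+\mu$ by Lemma 2. Hence

$$\mathrm{OPT}\ge n/2-\xi n/\mu^2\ge n/4.$$

For an arbitrary set $S$ of $k$ seeds, greedily extract a maximal disjoint family of its triples. If this family has at most $(1-\delta)k$ members, Lemma 2 gives $\Phi(S)\le\theta-\mu$, and so $f(S)\le\xi n/\mu^2$.

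On a Yes instance, a $c/\xi$-approximation returns a set with $f(S)\ge\xi n/(4c)=2\xi n/\mu^2$. The family extracted from this set therefore has more than $(1-\delta)k$ members. That cannot happen on a No instance, so we have distinguished the two cases in polynomial time.

For the Bayes recommender, the same argument applies to any set with $f(S)>0$. □

The reduction never runs the recommender, so its running time and internal structure are irrelevant. The constant $c$ is small, and we have not optimized it. The next theorem tolerates large errors, provided they are uniformly bounded.

THEOREM 3. *Fix $\eta<1/2$ and $\epsilon\in(0,1)$, and consider any $\eta$-close recommender. It is NP-hard under randomized reductions to distinguish the following cases, even when $d,k\le n^\epsilon$ and all thresholds equal $1/2$.*

- *Yes: some set of $k$ seeds has $f(S)\ge n^{1-\epsilon}$.*
- *No: every seed set, of any size, has $f(S)\le n^\epsilon$.*

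PROOF. Fix $0<\gamma<1/2-\eta$, and take an instance from Lemma 3 with parameters $\gamma$ and $\epsilon/2$. Set $k=\lceil(4d/\gamma)\ln(4/\gamma)\rceil$, and add $k$ users of taste $0$. Then $n=N+k$, and $d,k\le n^\epsilon$ for large $N$.

In the Yes case, run the process of Lemma 1 on the original users with the promised point $x$. Pad the resulting set to size $k$ with users of taste $0$, which does not change (2). Every non-seed with $\langle p_v,x\rangle=1$ now has $\hat R(v,S)\ge1-\gamma-\eta>1/2$. Thus $f(S)\ge N^{1-\epsilon/2}-k\ge n^{1-\epsilon}$ for large $N$.

In the No case, let $S$ be any seed set. Every hit satisfies $\langle p_v,\bar q(S)\rangle>1/2-\eta>\gamma$. Since $\bar q(S)\in C$, there are at most $N^{\epsilon/2}$ hits. □

Both theorems are tight.

PROPOSITION 1. *(a) For every $\xi\in(0,1]$, some recommender with excess error at most $\xi$ admits a polynomial-time $4/\xi$-approximation. (b) For some $1/2$-close recommender, the empty seed set is always optimal among seed sets of all sizes.*

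PROOF. (a) For each user, predict $1$ with probability $\xi/4$, and $B(v,S)$ otherwise. The excess error is at most $(\xi/4)\cdot2^2=\xi$. Seed the $k$ users with the largest thresholds. This maximizes the number of non-seeds with threshold below $1$, and that number is an upper bound on OPT. Each of these users is a hit with probability at least $\xi/4$.

(b) Predict $1/2$ if $B(v,S)\ge0$, and $-1/2$ otherwise. Since $B(v,\emptyset)=0$, the empty set gives every user the largest prediction this recommender ever makes. □

**Discussion.** Part (a) describes a system that explores by showing the new item to a random $\xi/4$ fraction of its users. Theorem 2 says that no efficient seeding method, for any recommender with that excess error, has a worst-case ratio better by more than a constant factor.

Some condition on *every* seed set is necessary. Take the Bayes recommender and alter it to predict $1$ for everybody whenever the seeds are an initial segment of the user list. It remains exact on almost all seed sets, yet seeding the first $k$ users comes within $k$ hits of the optimum. On the other hand, the proofs need accuracy only on the populations that they construct.

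Finally, the marketer may also be shown the recommender's training log. Suppose that the log has polynomial size and that, with probability at least $0.9$ over the log, the accuracy bound holds for all seed sets at once. The reductions can then draw the log themselves, and both theorems hold under randomized reductions.

## 6. RECOMMENDERS THAT NEED NOT BE ACCURATE

A deployed algorithm need not satisfy (4) with small $\xi$. We now give two results that make no statistical assumption. Here the input is a rating log $R$, and predictions are arbitrary real numbers. The reductions are deterministic, but like those of [11] they rely on finely chosen thresholds.

Both use the same gadget. The users are divided into a panel $V_0$ of size $2k$ and an audience $V_1$. A symmetric matrix $W\in\{-1,0,1\}^{V\times V}$ has zero row sums, and its nonzero entries all join $V_0$ to $V_1$. Let $t_v$ be the number of $+1$ entries in row $v$. We say that $S$ *serves* $v\in V_1$ if $\sum_{u\in S}W_{uv}=t_v$. Otherwise this sum is at most $t_v-1$.

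LEMMA 4. *Fix $\epsilon\in(0,1)$. For such matrices with $2k\le n^\epsilon$, it is NP-hard to distinguish whether some $k$ panel users serve at least $n^{1-\epsilon}$ users, or every $S\subseteq V$ serves at most $n^\epsilon$.*

PROOF. Let $\iota(G)$ be the independence number of an $N$-vertex graph $G$. By Zuckerman [25], it is NP-hard to distinguish $\iota(G)\ge N^{1-\epsilon/2}$ from $\iota(G)\le N^{\epsilon/2}$.

Put $L=\lceil2/\epsilon\rceil$ and $k=LN$. The panel consists of the triples $(l,w,\tau)$ with $l\in[L]$, $w$ a vertex and $\tau=\pm1$. The audience consists of the tuples $(\sigma,w_1,\dots,w_L)$ with $\sigma=\pm1$ and each $w_l$ a vertex. The entry of $W$ between two such users is $\sigma\tau$ if $w=w_l$, is $-\sigma\tau$ if $w$ is adjacent to $w_l$, and is $0$ otherwise. Pairing opposite signs shows that all row sums vanish.

Given $S$, let $x_{lw}=\mathbf 1[(l,w,+1)\in S]-\mathbf 1[(l,w,-1)\in S]$. An audience member is served exactly when, for every $l$, we have $x_{lw_l}=\sigma$ and $x_{lw}=-\sigma$ for all neighbors $w$ of $w_l$.

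For fixed $\sigma$ and $l$, the vertices $w_l$ with this property form an independent set. So at most $2\iota(G)^L$ users are served. Conversely, put $x_{lw}=1$ on a maximum independent set and $x_{lw}=-1$ elsewhere. This uses exactly $k$ panel users and serves at least $\iota(G)^L$ users. Since $n=2N^L+2LN$, the claim follows for large $N$. □

**Matrix factorization.** The standard method adds the seeds' ratings to the log and chooses vectors $\hat p_u,\hat q_i\in\mathbb R^d$ that minimize

$$\sum_{(u,i)\text{ rated}}\bigl(R_{ui}-\langle\hat p_u,\hat q_i\rangle\bigr)^2+\lambda\Bigl(\sum_u\|\hat p_u\|^2+\sum_i\|\hat q_i\|^2\Bigr). \tag{8}$$

It predicts $\hat R(v,S)=\langle\hat p_v,\hat q_\rho\rangle$. All vectors are retrained, and any global minimizer may be used.

THEOREM 4. *Fix $\lambda>0$ and $\epsilon\in(0,1)$. For the recommender (8), with ratings in $\{-1,0,1\}$ and $d,k\le n^\epsilon$ given in the input, it is NP-hard to distinguish whether some $k$ seeds have $f(S)\ge n^{1-\epsilon}$, or every seed set of any size has $f(S)\le n^\epsilon$.*

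PROOF. Take $W$ from Lemma 4, let $d=|V_0|$, and let $M$ be a sufficiently large polynomial in $n$. Give each panel user $u$ her own $M$ items, which she rates $1$. Each audience member $v$ with $W_{uv}\ne0$ gives rating $W_{uv}$ to one of these items, and different audience members use different items. All other ratings of old items are present and equal $0$. Then

$$RR^\top=M\Pi+W+\Delta,$$

where $\Pi$ projects onto the panel coordinates, $\Delta$ is diagonal, and $\|W+\Delta\|\le2n$. Below, $O^*(\cdot)$ hides factors polynomial in $n$ that do not depend on $M$ or $S$.

Fix $S$ and a minimizer of (8). Let $K$ be the Gram matrix of the vectors $\hat p_u$. Define $z_u=1$ for $u\in S$ and $z_v=\hat R(v,S)$ for $v\notin S$. Define $y_u=(1-\langle\hat p_u,\hat q_\rho\rangle)/\lambda$ for $u\in S$ and $y_v=0$ for $v\notin S$. Optimality in $\hat q_\rho$ gives $\hat q_\rho=\sum_uy_u\hat p_u$, so

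$$z=(K+\lambda I)\,y. \tag{9}$$

*Initial bounds.* Comparing with the choice $\hat q_\rho=0$ shows that $\|y\|$ and $\|\hat q_\rho\|$ are $O^*(1)$. Next, compare with the solution that assigns $M^{1/4}e_u$ to panel user $u$, assigns $M^{-1/4}e_u$ to her items, and sets all other vectors to zero. Its cost is $O^*(\sqrt M)$. Hence $\sum_u\|\hat p_u\|^2=O^*(\sqrt M)$, and Cauchy–Schwarz gives $\|z\|^2=O^*(\sqrt M)$.

*A formula for $K$.* Fill in the missing ratings of $\rho$ with their predictions. This adds nonnegative terms to (8) that vanish at our minimizer. Our minimizer is therefore also a global minimizer for the complete matrix $Z=[R\ \ z]$.

For a complete matrix the solution is known (see [13]). If its singular values satisfy $\sigma_d>\max(\lambda,\sigma_{d+1})$, then $K$ has eigenvalue $\sigma_j-\lambda$ on the $j$th left singular vector for $j\le d$, and vanishes on their orthogonal complement.

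Here $ZZ^\top=M\Pi+E$, where $E=W+\Delta+zz^\top$ has norm $O^*(\sqrt M)\le M/8$. So exactly $d$ eigenvalues lie within $M/8$ of $M$, and the rest are at most $M/8$. Therefore

$$K=\frac1{2\pi i}\oint_{|\zeta-M|=M/2}(\sqrt\zeta-\lambda)\,(\zeta I-M\Pi-E)^{-1}\,d\zeta .$$

Write $\Pi'=I-\Pi$. On the contour, $(\zeta I-M\Pi)^{-1}=\Pi/(\zeta-M)+\Pi'/\zeta$ has norm at most $2/M$. Expanding in $E$ and taking residues gives

$$K=(\sqrt M-\lambda)\Pi+\frac{\Pi E\Pi}{2\sqrt M}+\frac{\sqrt M-\lambda}{M}\bigl(\Pi E\Pi'+\Pi'E\Pi\bigr)+O\!\left(\frac{\|E\|^2}{M^{3/2}}\right). \tag{10}$$

*Improving the bounds.* By (10), $K=(\sqrt M-\lambda)\Pi+O^*(1)$. Since $y_v=0$ for $v\notin S$, equation (9) gives $z_v=O^*(1)$ for these users. Thus $\|E\|=O^*(1)$.

A second use of (10) now gives $K=(\sqrt M-\lambda)\Pi+O^*(M^{-1/2})$. By (9),

$$z_v=O^*(M^{-1/2})\ \ (v\notin S),\qquad y_u=M^{-1/2}+O^*(M^{-1})\ \ (u\in S\cap V_0).$$

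For $v\in V_1\setminus S$, a third use of (10) yields

$$z_v=\frac{\sqrt M-\lambda}{M}\sum_{u\in S\cap V_0}(W_{uv}+z_v)\,y_u+O^*(M^{-3/2})=\frac1M\sum_{u\in S}W_{uv}+O^*(M^{-3/2}).$$

Choose $M$ so that the last error is below $1/(4M)$. Set $\theta_v=(t_v-\frac12)/M$ in the audience and $\theta_u=1$ in the panel. The hits are then exactly the served non-seeds, and Lemma 4 applies. □

**Symmetric recommenders.** Our last theorem needs no formula for the recommender. Fix rationals $a$ and $b$, and consider the test log $aI+bJ$ on $n$ users and $n$ old items, where $J$ is the all-ones matrix. In this log each user rates one item $a+b$ and all others $b$.

Let $\mathcal X$ be the space of symmetric matrices with zero diagonal and zero row sums. Adding $X\in\mathcal X$ to the log changes who resembles whom, while preserving every user's and every item's average. Write $F_{S,v}(X)$ for $\hat R(v,S)$ on the log $aI+bJ+X$, and $|X|$ for the largest absolute entry of $X$.

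We require the following for some polynomial $\ell=\ell(n)$, all large $n$, all $S$ with $2\le|S|\le n/2$, and all $v\notin S$.

1. *Symmetric:* renaming the users or the old items does not change the predictions.
2. *Efficient:* predictions can be computed in time polynomial in the input length and the number of bits of precision.
3. *Smooth:* for a linear map $\mathcal L_{S,v}$ on $\mathcal X$, we have $|F_{S,v}(X)-F_{S,v}(0)-\mathcal L_{S,v}(X)|\le2^{\ell}|X|^2$ whenever $|X|\le2^{-\ell}$.
4. *Responsive:* $|\mathcal L_{S,v}(X)|\ge2^{-\ell}$ for some $X\in\mathcal X$ with $|X|\le1$.

Nothing is assumed about the direction of the response.

THEOREM 5. *For every recommender satisfying conditions 1–4 and every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish $\mathrm{OPT}\ge n^{1-\epsilon}$ from $\mathrm{OPT}\le n^\epsilon$, even when $k\le n^\epsilon$.*

PROOF. Take $G$, $W$, $n$ and $k$ from the proof of Lemma 4. Fix $S$ of size $k$ and $v\notin S$, and let $O$ be the set of remaining users.

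By symmetry, $\mathcal L_{S,v}$ is invariant under permutations within $S$ and within $O$, applied to rows and columns together. Average its coefficients over these permutations. This expresses it as a combination of five sums $\Sigma_{vS},\Sigma_{SS},\Sigma_{vO},\Sigma_{SO},\Sigma_{OO}$, each adding the entries of $X$ over the unordered pairs of the indicated kind. The zero row sums give

$$\Sigma_{vO}=-\Sigma_{vS},\qquad \Sigma_{SO}=-2\Sigma_{SS}-\Sigma_{vS},\qquad 2\Sigma_{OO}=-\Sigma_{SO}-\Sigma_{vO}.$$

Consequently,

$$F_{S,v}(X)=F_0+\alpha\sum_{u\in S}X_{uv}+\beta\sum_{\{u,u'\}\subseteq S}X_{uu'}\ \pm\ 2^\ell|X|^2. \tag{11}$$

By symmetry again, $F_0$, $\alpha$ and $\beta$ depend only on $n$ and $k$. Responsiveness gives $\max(|\alpha|,|\beta|)\ge2^{-\ell}/n^2$.

We can compute $F_0$, $\alpha$ and $\beta$ to any polynomial number of bits. For $\alpha$, take a difference quotient along a four-cycle with alternating signs through $v$, one seed and two users of $O$, in that order. For $\beta$, use two seeds followed by two users of $O$. We can therefore certify one of the two overlapping cases below, together with the sign of the coefficient that it uses.

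In either case that coefficient has magnitude $\kappa\ge2^{-\mathrm{poly}(n)}$. Choose a rational $0<\delta\le2^{-\ell}\min(1,\kappa/8)$ of polynomial length. Thresholds are computed to within $\delta\kappa/8$. Users whose thresholds are not specified receive one that exceeds every value of (11).

*Case 1: $k^2|\beta|\le|\alpha|/4$.* Here $\kappa=|\alpha|$. Use $X=\delta\,\mathrm{sign}(\alpha)W$. By (11), the prediction for $v$ is within $\delta\kappa/4$ of $F_0+\delta\kappa\sum_{u\in S}W_{uv}$. Give each audience member the threshold $F_0+\delta\kappa(t_v-\frac12)$. The hits are exactly the served non-seeds, and Lemma 4 gives the gap.

*Case 2: $k^2|\beta|\ge|\alpha|/8$.* Here $\kappa=|\beta|$. Let $h=\lceil N^{1-\epsilon/2}\rceil$. Form a graph $H$ by adding $k-h$ universal vertices to the complement of $G$. It has at most $2k$ vertices, and it has a $k$-clique exactly when $\iota(G)\ge h$. With $A$ its adjacency matrix, put

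$$X=\delta\,\mathrm{sign}(\beta)\begin{pmatrix}A&-A&0\\-A&A&0\\0&0&0\end{pmatrix}\in\mathcal X.$$

The third block contains at least $n-4k$ users, and for them the $\alpha$ term of (11) vanishes. The $\beta$ term equals $\delta\kappa\binom k2$ if $S$ is a clique in one copy of $H$. Otherwise it is smaller by at least $\delta\kappa$. Give these users the threshold $F_0+\delta\kappa\bigl(\binom k2-\frac12\bigr)$. Then $\mathrm{OPT}\ge n-4k\ge n^{1-\epsilon}$ if $\iota(G)\ge h$, and $\mathrm{OPT}=0$ otherwise. □

The conditions are easy to check. Consider a spectral filter $\hat R(v,S)=(\varphi(RR^\top)\mathbf 1_S)_v$, where $R$ is the log of old items and $\varphi$ is a fixed rational function over $\mathbb Q$ with no pole in $[0,\infty)$. Polynomials give linear graph convolutions, and $\varphi(x)=x/(x+\lambda)$ gives the ridge-regularized linear autoencoder on users. Since $XJ=0$, we have $\alpha=2a\varphi'(a^2)$ and $\beta=0$. A suitable choice of $a$ therefore covers every nonconstant $\varphi$.

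A fixed linear blend of recommenders satisfying conditions 1–3 on a common test log has the blended coefficients $(\alpha,\beta)$. Such a hybrid is covered whenever one of these coefficients has magnitude at least $2^{-\mathrm{poly}(n)}$.

## 7. CONCLUSIONS AND FUTURE WORK

The hardness of RECMAX does not depend on the two formulas for which it was first proved. In a bounded latent factor model, it follows from accuracy on every seed set. Among recommenders with small excess error $\xi$, the best ratio achievable in polynomial time is $\Theta(1/\xi)$ unless P = NP. Hardness also holds, with no accuracy assumption, for retrained matrix factorization and for efficient recommenders that are symmetric, smooth and responsive.

These are worst-case results, and they leave three questions. First, for fixed slack, Theorem 1 runs in polynomial time when $d=O(\log n)$, while our hard instances have dimension polynomial in $n$. The range between is open. Second, we have followed [11] in conditioning on the seeds' endorsement. A version in which seeds are chosen before their opinions are known might need accuracy only on average over those opinions. Third, simple heuristics do well on the data sets of [11]. Theorem 1 suggests looking for the explanation in properties of real tastes that make a popular item easy to find.
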